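# When Is S-Subdifferentiability Automatic? Optimal Convexifying Penalties for Compact Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** The S-subgradient projection method for the split feasibility problem applies to functions that become convex when a multiple of the squared distance to a closed convex set $S$ is added. We ask for which $S$ this holds for every function whose Hessian is bounded, $\alpha$-Hölder, and positive semidefinite on $S$. If $S\subset\mathbb R^n$, $n\ge2$, is neither a point nor the whole space, it holds exactly when $\alpha=1$ and $S$ is strongly convex. For compact $S$, we then replace the squared distance by an arbitrary nonnegative convex penalty vanishing on $S$. One penalty serves the whole class if and only if the squared diameter of a cap of $S$, divided by its depth, is bounded in $L^{1/\alpha}(0,1)$ as a function of the depth, uniformly in the direction. The same norms determine the least possible growth of the penalty near $S$, up to a constant factor. In particular, no such penalty exists for a polytope.

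**Keywords:** S-subdifferential; convexifying penalty; strongly convex set; cap; split feasibility problem

**MSC:** 26B25; 52A41; 49J52; 47J25

## 1. Introduction

Given sets $C\subseteq\mathbb R^n$, $Q\subseteq\mathbb R^m$ and an $m\times n$ matrix $A$, the split feasibility problem (SFP) of Censor and Elfving [1] asks for a point $u$ with

$$u\in C\quad\text{and}\quad Au\in Q.$$

For closed convex sets, Byrne's CQ algorithm [2] solves it by projections. Yang [3] treated the level sets

$$C_\xi=\{u:c(u)\le\xi\},\qquad Q_\xi=\{v:q(v)\le\xi\}$$

of convex functions by projecting onto half-spaces, and López et al. [4] gave a stepsize that does not involve $\|A\|$. Projection methods for nonconvex sets are studied in [5].

Chen, Postolache and Yao [6], building on Guo [7], allowed $c$ and $q$ to be nonconvex. They required each function to be *S-subdifferentiable* with respect to a closed convex set $S$ containing its level set. For a function $f$, this means that

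$$f+\frac r2d_S^2\quad\text{is convex for some }r>0, \tag{1}$$

where $d_S$ is the distance to $S$. No test for (1) is given in [6]. Convexity of $f$ on $S$ is clearly necessary, which suggests the following question.

> For which sets $S$ does every smooth function that is convex on $S$ satisfy (1)? When $d_S^2$ fails, can another penalty take its place, and how small can that penalty be?

The closest earlier work concerns convex extension. Ghomi [8] and Yan [9] extended functions with positive definite Hessian on a compact convex set; Yan's correction is built from balls enclosing the set. Azagra and Mudarra [10] allowed degenerate Hessians. They added a convex function that vanishes on $S$ and whose Hessian is bounded below in terms of $d_S$, and we use the same idea. Their finite-order theorems require $\nabla^2f\succeq-o(d_S^{n+1})I$ for general compact convex $S$, and $\nabla^2f\succeq-o(d_S)I$ for finite intersections of ovaloids. These corrections are smooth, but they depend on $f$ and need more than convexity on $S$. Rotundity of the domain also plays a role in the extension of quasiconvex functions [11]. We know of no earlier necessary and sufficient condition for the existence of a common penalty.

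In this paper, the question is answered for functions with bounded $\alpha$-Hölder Hessian, $0\le\alpha\le1$, that is positive semidefinite on $S$. We work in dimension at least two and exclude points and the whole space. The squared distance works exactly when $\alpha=1$ and $S$ is strongly convex (Theorem 1 and Corollary 1). For compact $S$, let $S_\nu(t)$ be its cap of depth $t$ in direction $\nu$, and put

$$N_\alpha(t)=\sup_{\|\nu\|=1}\left\|\,s\mapsto\frac{(\operatorname{diam}S_\nu(s))^2}{s}\right\|_{L^{1/\alpha}(0,t)}, \tag{2}$$

with $1/0=\infty$. Our main result, Theorem 2, states that some penalty works if and only if $N_\alpha(1)<\infty$, and that the optimal size of a penalty at distance $t\le1$ from $S$ is of order $tN_\alpha(t)$. Theorem 3 carries the algorithm of [6] over to these penalties.

## 2. Preliminaries

Throughout, $n\ge2$, and $S\ne\mathbb R^n$ is a closed convex subset of $\mathbb R^n$ with at least two points. We write $d=d_S$, denote the metric projection by $P_S$, and let $B(u,t)$ be the closed ball. The letter $M$ denotes positive constants that may change from line to line. We fix a $C^\infty$ function $\eta$ supported in $B(0,1/2)$ with $\eta(u)=-\|u\|^2/2$ on $B(0,1/4)$.

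Put $\Delta_vg(u)=g(u+v)+g(u-v)-2g(u)$. We use Schwarz's criterion: a continuous function $g$ is convex if

$$\limsup_{s\downarrow0}s^{-2}\Delta_{sv}g(u)\ge0\quad\text{for all }u,v. \tag{3}$$

Indeed, for $\varepsilon>0$, the function $g+\varepsilon\|\cdot\|^2$ minus an affine function then has no interior maximum on any segment.

**Definition 1** ([6,7])**.** *The S-subdifferential of $f:\mathbb R^n\to\mathbb R$ with constant $r>0$ is*

$$\partial_{S,r}f(u)=\partial\left(f+\tfrac r2d^2\right)(u),$$

*where $\partial$ is the Fenchel subdifferential. We call $f$ S-subdifferentiable if, for one $r$, this set is nonempty at every $u$.*

A real function on $\mathbb R^n$ has a Fenchel subgradient everywhere exactly when it is convex, so this property is equivalent to (1). If also $\{f\le\xi\}\subseteq S$, then $\{f\le\xi\}=\{f+\frac r2d^2\le\xi\}$. Thus the constraint sets in [6] are convex, although the functions describing them need not be.

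**Definition 2.** *For $0\le\alpha\le1$, let $\mathcal F_\alpha(S)$ consist of the functions $f\in C^2(\mathbb R^n)$ whose Hessian is bounded and $\alpha$-Hölder on $\mathbb R^n$ and positive semidefinite on $S$. A penalty is a convex function $\phi:\mathbb R^n\to[0,\infty)$ vanishing on $S$. It is $\alpha$-universal if, for every $f\in\mathcal F_\alpha(S)$, the function $f+r\phi$ is convex for some $r>0$.*

For $\alpha=0$, the Hölder condition adds nothing to boundedness. If $S$ has interior points, the semidefiniteness condition just says that $f$ is convex on $S$. We write $\omega(t)=\min\{t,1\}^\alpha$ for $t>0$.

**Lemma 1.** *Let $\phi$ be a penalty.*

(i) *If there is $\kappa>0$ with $\Delta_v\phi(u)\ge\kappa\,\omega(d(u))\|v\|^2$ for all $u\notin S$ and all $v$, then $\phi$ is $\alpha$-universal.*

(ii) *If $\phi$ is $\alpha$-universal, there is $\kappa>0$ such that, for every $t>0$, the function $\phi-\frac\kappa2\omega(t)\|\cdot\|^2$ is convex on each segment contained in $\{d\ge t\}$.*

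**Proof.** (i) Let $f\in\mathcal F_\alpha(S)$. Boundedness of the Hessian and comparison with its value at $P_Su$ give $\nabla^2f(u)\succeq-M\omega(d(u))I$ for $u\notin S$. Hence $f+(M/\kappa)\phi$ satisfies (3) outside $S$. It also does so on $S$, where $\nabla^2f\succeq0$ and $\Delta_v\phi\ge0$.

(ii) Let $X$ be the Banach space of functions with finite $C^{2,\alpha}(\mathbb R^n)$ norm whose Hessian vanishes on $S$. Then $X\subseteq\mathcal F_\alpha(S)$. The sets

$$E_k=\{f\in X:\ k\phi+f\text{ and }k\phi-f\text{ are convex}\},\qquad k=1,2,\dots,$$

are closed, convex and symmetric, and they cover $X$. By Baire's theorem, one of them contains a ball about zero.

Let $d(u)\ge t$ and $\tau=\min\{t,1\}$. The functions $f=\tau^{2+\alpha}\eta((\cdot-u)/\tau)$ form a bounded subset of $X$. Thus $\phi+\kappa f$ is convex for some $\kappa>0$ independent of $u$ and $t$. Near $u$ we have $f=-\frac12\omega(t)\|\cdot-u\|^2$. The claim follows because convexity on a segment is a local property. □

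**Definition 3** (see [12])**.** *The set $S$ is $R$-strongly convex if $S\subseteq B(p-R\nu,R)$ whenever $\nu$ is a unit outer normal to $S$ at $p$. Equivalently, for all such $p$ and $\nu$,*

$$\|z-p\|^2\le2R\langle p-z,\nu\rangle\qquad(z\in S). \tag{4}$$

*It is strongly convex if this holds for some $R>0$.*

Now let $S$ be compact, with diameter $D$. For each unit vector $\nu$, choose a maximizer $p_\nu$ of $\langle\cdot,\nu\rangle$ on $S$, and put $y_\nu(u)=\langle u-p_\nu,\nu\rangle$. Then $y_\nu\le d$. For $t>0$ define

$$S_\nu(t)=\{z\in S:y_\nu(z)\ge-t\},\qquad R_\nu(t)=\frac{(\operatorname{diam}S_\nu(t))^2}{t},\qquad \bar R(t)=\sup_\nu R_\nu(t).$$

Thus $0<R_\nu(t)\le D^2/t$, and (2) reads $N_\alpha(t)=\sup_\nu\|R_\nu\|_{L^{1/\alpha}(0,t)}$.

The second part of the next lemma is an analogue for caps of Figiel's inequality for the modulus of convexity [13].

**Lemma 2.** *If $S$ is compact and $0<s\le t$, then*

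$$\frac stR_\nu(t)\le R_\nu(s)\le\frac tsR_\nu(t) \tag{5}$$

*and*

$$\bar R(t)\le324\,\bar R(s). \tag{6}$$

**Proof.** The inclusions $p_\nu+\frac st(S_\nu(t)-p_\nu)\subseteq S_\nu(s)\subseteq S_\nu(t)$ give (5).

For (6), put $R=\bar R(s)$ and $W=\sqrt{Rs}$. Every cap of depth $s$ has diameter at most $W$. If $\|\nu-\nu'\|\le s/(2W)$, then

$$\langle p_\nu-p_{\nu'},\nu\rangle\le\langle p_\nu-p_{\nu'},\nu-\nu'\rangle\le\frac{s}{2W}\|p_\nu-p_{\nu'}\|.$$

So all points of $[p_\nu,p_{\nu'}]$ within distance $2W$ of $p_\nu$ lie in $S_\nu(s)$. This forces $\|p_\nu-p_{\nu'}\|\le W$. Subdividing a great-circle arc, we obtain for any unit vectors $\nu,\nu'$ at angle $\theta$

$$\|p_\nu-p_{\nu'}\|\le W(1+2W\theta/s)=W+2R\theta.$$

Let $z\in S_\nu(t)$, and let $e\ne-\nu$ have norm $\sqrt{t/R}$. The angle between $\nu$ and $\nu'=(\nu+e)/\|\nu+e\|$ is at most $\pi\|e\|$. Therefore

$$\langle z-p_\nu,e\rangle\le t+\langle p_{\nu'}-p_\nu,\nu+e\rangle\le t+\langle p_{\nu'}-p_\nu,e\rangle\le t+(W+2\pi R\|e\|)\|e\|.$$

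Taking the supremum over $e$ gives $\|z-p_\nu\|\le(2+2\pi)\sqrt{Rt}\le9\sqrt{Rt}$, and (6) follows. □

By (5), each $R_\nu$ is continuous, and

$$N_\alpha(t)\le N_\alpha(\theta t)\le\theta^2N_\alpha(t)\qquad(\theta\ge1). \tag{7}$$

Since $R_\nu\ge R_\nu(t)/2$ on $[t/2,t]$, we also have

$$4N_\alpha(t)\ge t^\alpha\bar R(t)\ge t^\alpha\bar R(1)/324\qquad(0<t\le1). \tag{8}$$

Finally, (4) implies $R_\nu\le8R$, and a uniform bound on the functions $R_\nu$ implies (4) for some $R$. So a compact $S$ is strongly convex exactly when $N_0(1)<\infty$.

## 3. Universal Penalties and the Split Feasibility Problem

We begin with the squared distance. The eigenvalue $t/(R+t)$ in the first part of the proof corresponds to the known contraction factor $R/(R+t)$ of the projection onto a strongly convex set [14].

**Theorem 1.**

(i) *Let $S$ be $R$-strongly convex. Suppose that $f\in\mathcal F_1(S)$ has an $L$-Lipschitz Hessian and that $\nabla^2f\succeq-\sigma I$, where $\sigma\ge0$. Then $f$ is S-subdifferentiable with every positive $r\ge\sigma+LR$, and*

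$$\partial_{S,r}f(u)=\{\nabla f(u)+r(u-P_Su)\}.$$

(ii) *If $S$ is not strongly convex, there is a $C^\infty$ function, with all derivatives bounded and vanishing near $S$, that is not S-subdifferentiable.*

**Proof.** (i) We check (3) for $f+\frac r2d^2$. This is immediate at points of $S$. Let $t=d(u)>0$, $p=P_Su$, $\nu=(u-p)/t$ and $B=B(p-R\nu,R)$. Then $d\ge d_B$, with equality at $u$, so $\Delta_vd^2(u)\ge\Delta_vd_B^2(u)$.

The Hessian of $\frac12d_B^2$ at $u$ has eigenvalues $1$ and $t/(R+t)$, while $\nabla^2f(u)\succeq-\min\{\sigma,Lt\}I$. Since

$$\frac{rt}{R+t}\ge\frac{t}{R+t}\,\sigma+\frac{R}{R+t}\,Lt\ge\min\{\sigma,Lt\},$$

condition (3) holds. The formula for $\partial_{S,r}f$ follows from $\nabla(\frac12d^2)=I-P_S$.

(ii) *Case 1: $S$ is compact.* Suppose that all translates $\eta(\cdot-u)$ with $d(u)=1$ are S-subdifferentiable. Then $\frac12d^2$ is strongly convex on each of the balls $B(u,1/4)$. By compactness, it is strongly convex with one modulus $\mu>0$ on all balls $B(u,1/8)$ with $d(u)=1$.

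Let $\nu$ be a unit outer normal at $p$, let $z\in S$, and put $\theta=\min\{1,1/(8D)\}$. At $u=p+\nu$ we have $d(u)=1$ and $\nabla(\frac12d^2)(u)=\nu$. Also, $d(u+\theta(z-p))\le1$. Hence

$$0\ge\theta\langle\nu,z-p\rangle+\frac\mu2\theta^2\|z-p\|^2.$$

This is (4) with $R=1/(\mu\theta)$, a contradiction.

*Case 2: $S$ is unbounded.* The recession cone of $S$ consists of the vectors $e$ with $\langle\nu,e\rangle\le0$ for all unit outer normals $\nu$. It is neither $\{0\}$ nor $\mathbb R^n$, so its boundary contains a unit vector $e$. For each $\varepsilon>0$, there is then a unit outer normal $\nu$, at some point $p$, with $\langle\nu,e\rangle\ge-\varepsilon$.

The function $s\mapsto d(p+2\nu+se)$ is convex and nonincreasing, with slope at least $-\varepsilon$ at zero. On $[0,1/\varepsilon]$ it is therefore $\varepsilon$-Lipschitz with values in $[1,2]$. Letting $\varepsilon\to0$, we can choose points $u_j$ at mutual distances at least $2$ such that $d(u_j)\ge1$ and $\Delta_{e/4}d^2(u_j)\to0$. The function $f=\sum_j\eta(\cdot-u_j)$ has $\Delta_{e/4}f(u_j)=-1/16$ for every $j$, so it violates (1). □

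We now allow arbitrary penalties.

**Theorem 2.** *Let $S$ be compact and $0\le\alpha\le1$. An $\alpha$-universal penalty exists if and only if $N_\alpha(1)<\infty$. More precisely:*

(i) *For every $\alpha$-universal penalty $\phi$, there is $\delta>0$ such that*

$$\max_{d(u)\le t}\phi(u)\ge\delta\,tN_\alpha(t)\qquad(0<t\le1).$$

(ii) *If $N_\alpha(1)<\infty$, there is an $\alpha$-universal penalty $\phi$ such that*

$$\max_{d(u)\le t}\phi(u)\le tN_\alpha(t)\qquad(0<t\le1).$$

**Proof.** (i) We derive a differential inequality for a restricted conjugate of $\phi$ along a ray. Take $\kappa$ from Lemma 1(ii), and fix $t\in(0,1]$ and a unit vector $\nu$. Put

$$\Lambda=\frac2t\max_{d(u)\le t}\phi(u),$$

which is positive by Lemma 1(ii). For $0\le\lambda\le1$, define

$$\psi(\lambda)=\max_{d(u)\le t}\left\{\lambda y_\nu(u)-\frac{\phi(u)}\Lambda\right\}.$$

This function is convex and Lipschitz, and $\psi(0)=0$. Testing with $p_\nu$ shows that $\psi\ge0$, so $\psi$ is nondecreasing. Testing with $p_\nu+t\nu$ gives $\psi(1)\ge t/2$.

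Let $\lambda\in(0,1)$ be a point of differentiability with $s:=\psi(\lambda)>0$, and let $u$ be a maximizer. Then

$$b:=\psi'(\lambda)=y_\nu(u),\qquad s\le b\le1.$$

Choose $z\in S_\nu(s)$ whose distance from $u$ is at least half the diameter of this cap. Thus $\|z-u\|^2\ge sR_\nu(s)/4$. Put $F=\phi/\Lambda-\lambda y_\nu$ and

$$k(\theta)=F(u+\theta(z-u))-F(u),\qquad0\le\theta\le1.$$

Since $u$ minimizes $F$ on the convex set $\{d\le t\}$, the convex function $k$ is nonnegative. Moreover, $k(0)=0$ and $k(1)=s-\lambda y_\nu(z)\le2s$.

On the first quarter of $[u,z]$, we have $d\ge y_\nu\ge\frac34b-\frac14s\ge b/2$. By Lemma 1(ii), $k$ is strongly convex on $[0,1/4]$ with modulus at least $\kappa b^\alpha\|z-u\|^2/(2\Lambda)$. Consequently,

$$2s\ge k(1)\ge4k(1/4)\ge\frac{\kappa b^\alpha\|z-u\|^2}{16\Lambda}\ge\frac{\kappa b^\alpha sR_\nu(s)}{64\Lambda}.$$

We have proved that

$$\psi'(\lambda)^\alpha R_\nu(\psi(\lambda))\le128\Lambda/\kappa\quad\text{for almost every }\lambda\text{ with }\psi(\lambda)>0. \tag{9}$$

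If $\alpha>0$, raise (9) to the power $1/\alpha$, integrate in $\lambda$, and substitute $s=\psi(\lambda)$. This gives

$$\int_0^{t/2}R_\nu(s)^{1/\alpha}\,ds\le(128\Lambda/\kappa)^{1/\alpha}.$$

If $\alpha=0$, then (9) and continuity give $R_\nu\le128\Lambda/\kappa$ on $(0,t/2)$. In both cases, (7) yields $N_\alpha(t)\le4N_\alpha(t/2)\le512\Lambda/\kappa$. This proves (i) with $\delta=\kappa/1024$, and in particular $N_\alpha(1)<\infty$.

(ii) Positive multiples of a universal penalty are universal, so it suffices to obtain the bound up to a constant factor.

If $\alpha=0$, then $S$ is $R$-strongly convex for some $R$. Take

$$\phi(u)=\max\left\{0,\ \sup_\nu\left(y_\nu(u)+\frac{\|u-p_\nu\|^2}{2R}\right)\right\}.$$

By (4), this is a penalty. For $u\notin S$, the supremum is at least $d(u)>0$, so $\Delta_v\phi(u)\ge\|v\|^2/R$ and Lemma 1(i) applies. Also, $\phi\le Md$ on $\{d\le1\}$, which suffices by (8).

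Now let $\alpha>0$. We again take a supremum of paraboloids, this time one for each direction and each dyadic scale. Put $\gamma=1/\alpha$ and $t_j=2^{-j}$ for $j\ge0$, and define

$$\rho_{\nu,j}=\sup_{s\ge t_j}R_\nu(s),\qquad a_{\nu,j}=\sum_{i>j}t_i\rho_{\nu,i}^\gamma,\qquad a_j=\sup_\nu a_{\nu,j}.$$

The numbers $\rho_{\nu,j}$ are finite, nondecreasing in $j$, and at least $R_\nu(D+1)=D^2/(D+1)$. Set

$$w_{\nu,j}=(a_j+a_{\nu,j})^\alpha,\qquad g_{\nu,j}(u)=y_\nu(u)-2t_j+\frac{\|u-p_\nu\|^2}{\rho_{\nu,j}},$$

and

$$\phi=\max\Big\{0,\ \sup_{\nu,j}w_{\nu,j}\,g_{\nu,j}\Big\}. \tag{10}$$

*Step 1: the weights.* By (5), $R_\nu\le2R_\nu(t_l)$ on $[t_{l+1},t_l]$. Hence, for $i>j$,

$$\rho_{\nu,i}^\gamma\le\rho_{\nu,j}^\gamma+2^\gamma\sum_{j\le l<i}R_\nu(t_l)^\gamma.$$

Multiplying by $t_i$ and summing over $i>j$, we get

$$a_{\nu,j}\le t_j\rho_{\nu,j}^\gamma+2^\gamma\sum_{l\ge j}t_lR_\nu(t_l)^\gamma.$$

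By (6), $\rho_{\nu,j}\le324\bar R(t_j)$, so (8) bounds the first term by $MN_\alpha(t_j)^\gamma$. The second term has the same bound, because (5) gives $t_lR_\nu(t_l)^\gamma\le2^{\gamma+1}\int_{t_{l+1}}^{t_l}R_\nu^\gamma$. Thus

$$a_j^\alpha\le w_{\nu,j}\le2a_j^\alpha\le MN_\alpha(t_j). \tag{11}$$

*Step 2: the size of $\phi$.* Let $z\in S$ and $s=-y_\nu(z)\ge0$. Both $z$ and $p_\nu$ lie in $S_\nu(s+t_j)$, so $\|z-p_\nu\|^2\le(s+t_j)\rho_{\nu,j}$. Therefore $g_{\nu,j}\le-t_j$ on $S$. The functions $g_{\nu,j}$ are uniformly Lipschitz on bounded sets, and the weights are bounded. So $\phi$ is finite and is a penalty.

Let $M_1\ge1$ be a common Lipschitz constant of the $g_{\nu,j}$ on $\{d\le1\}$. If $d(u)\le t\le1$, then $g_{\nu,j}(u)\le M_1t-t_j$. Only indices with $t_j<M_1t$ can contribute to (10). By (11) and (7), $\phi(u)\le MtN_\alpha(t)$.

*Step 3: the curvature of $\phi$.* Fix $u\notin S$ and write $t=d(u)$. The direction $\nu=(u-P_Su)/t$ has $y_\nu(u)=t$, and hence

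$$\phi(u)\ge a_j^\alpha\,t/2>0\quad\text{whenever }t_j\le t/4. \tag{12}$$

Call a pair $(\nu,j)$ *relevant* if $w_{\nu,j}g_{\nu,j}(u)\ge\phi(u)/2$ and either $j=0$ or

$$w_{\nu,j-1}g_{\nu,j-1}(u)\le w_{\nu,j}g_{\nu,j}(u). \tag{13}$$

Starting from any pair whose value at $u$ is at least $\phi(u)/2$, we reach a relevant pair by lowering $j$ as long as the value increases. So $\phi(u)$ is the supremum of the values of the relevant pairs. We claim that each relevant pair satisfies

$$w_{\nu,j}/\rho_{\nu,j}\ge\omega(t)/64. \tag{14}$$

Suppose first that $t_j\ge\min\{t,1\}/32$. Since $\rho_{\nu,i}$ is nondecreasing in $i$, we have $w_{\nu,j}^\gamma\ge a_{\nu,j}\ge t_j\rho_{\nu,j}^\gamma$, and (14) follows.

Otherwise, $j\ge1$ and $t_j<t/32$. Put $G=g_{\nu,j}(u)$. Relevance, (11) and (12) give $G\ge t/8$, so $x:=2t_j/G\le1/2$. From the definitions,

$$g_{\nu,j-1}(u)\ge G-2t_j=(1-x)G,\qquad w_{\nu,j-1}^\gamma\ge w_{\nu,j}^\gamma+t_j\rho_{\nu,j}^\gamma.$$

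Together with (13), these inequalities imply

$$1+t_j\left(\frac{\rho_{\nu,j}}{w_{\nu,j}}\right)^\gamma\le(1-x)^{-\gamma}\le1+2^{\gamma+1}x,$$

where the last step uses the convexity of $(1-x)^{-\gamma}$ on $[0,1/2]$. Hence $(\rho_{\nu,j}/w_{\nu,j})^\gamma\le2^{\gamma+2}/G\le2^{\gamma+5}/t$, and (14) again follows.

For every relevant pair and every $v$, we have

$$\phi(u+v)+\phi(u-v)\ge2w_{\nu,j}g_{\nu,j}(u)+2\frac{w_{\nu,j}}{\rho_{\nu,j}}\|v\|^2.$$

Using (14) and taking the supremum, we obtain $\Delta_v\phi(u)\ge\omega(d(u))\|v\|^2/32$. By Lemma 1(i), $\phi$ is $\alpha$-universal. □

**Corollary 1.** *Every function in $\mathcal F_\alpha(S)$ is S-subdifferentiable if and only if $\alpha=1$ and $S$ is strongly convex. If $S$ is compact and this condition fails, no penalty that is $O(d^2)$ near $S$ is $\alpha$-universal.*

**Proof.** Theorem 1 gives sufficiency and excludes unbounded sets. Let $S$ be compact, and suppose that some $\alpha$-universal penalty is $O(d^2)$. Theorem 2(i) gives $N_\alpha(t)\le Mt$ for $t\le1$. By (8),

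$$\bar R(1)/324\le\bar R(t)\le Mt^{1-\alpha}\qquad(0<t\le1).$$

So $\alpha=1$ and $N_0(1)<\infty$. □

**Example 1.** Let $S$ be the unit ball of the $\ell_\beta$ norm, $2<\beta<\infty$. If $z,z'\in S_\nu(t)$ and $t\le1$, then $\|(z+z')/2\|_\beta\ge1-t$. Clarkson's inequality [15] gives

$$\|(z-z')/2\|_\beta^\beta\le1-\|(z+z')/2\|_\beta^\beta\le\beta t.$$

Hence $R_\nu(t)\le Mt^{2/\beta-1}$, and this order is attained in the coordinate directions. By Theorem 2, an $\alpha$-universal penalty exists exactly when $\alpha+2/\beta>1$. Its optimal order is then $d^{\alpha+2/\beta}$.

**Example 2.** Let $S\subset\mathbb R^2$ be compact, with a $C^2$ boundary that is the graph of $\exp(-|x|^{-a})$ near the origin, $a>0$, and has positive curvature elsewhere. As $t\to0$, the cap at the origin has diameter comparable to $(\log1/t)^{-1/a}$.

No cap has a larger order. Indeed, the boundary arc of a cap of diameter $\ell$ contains a subarc whose length and distance from the origin are both at least $\ell/M$. There the curvature is at least $\exp(-M\ell^{-a})$, so the cap has depth at least $M^{-1}\ell^2\exp(-M\ell^{-a})$.

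Therefore a $1$-universal penalty exists exactly when $\int_0^{1/2}t^{-1}(\log1/t)^{-2/a}\,dt<\infty$, that is, when $a<2$. In particular, strict convexity of $S$ is not sufficient.

If the boundary of a compact $S$ contains a segment, then $R_\nu(t)\ge1/(Mt)$ for some $\nu$, and Theorem 2 excludes a universal penalty for every $\alpha$. In this case, additional smoothness does not help.

**Proposition 1.** *Let $S$ be compact, and suppose that a supporting hyperplane meets $S$ in more than one point, as happens for every polytope. Then, for each penalty $\phi$, there is $f\in C_c^\infty(\mathbb R^n)$ with $\nabla^2f\succeq0$ on $S$ such that $f+r\phi$ is not convex for any $r>0$.*

**Proof.** After a translation, there are orthogonal unit vectors $e,\nu$ and $\ell>0$ with $[-\ell e,\ell e]\subseteq S\subseteq\{\langle\cdot,\nu\rangle\le0\}$. Let $\chi\in C_c^\infty$ equal $1$ near $\{d\le1\}$, and put

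$$f_a(u)=\chi(u)\big((\langle u,e\rangle-a)^2-\langle u,\nu\rangle\big)^2,\qquad|a|\le\ell.$$

The function being squared is convex and is nonnegative on $S$. Thus $\nabla^2f_a\succeq0$ on $S$.

Suppose that each $f_a$ is convexified by a multiple of $\phi$. The sets $\{a:f_a+k\phi\text{ is convex}\}$, $k\in\mathbb N$, are closed and cover $[-\ell,\ell]$. By Baire's theorem, one of them contains an interval. Moving the origin along $e$, we may take this interval to be $[-h,h]$.

For $0<t\le1$, the function $s\mapsto f_a(se+t\nu)$ has second derivative $-4t$ at $s=a$. By Schwarz's criterion, $s\mapsto k\phi(se+t\nu)-2ts^2$ is convex on $[-h,h]$. Apply this at height $t/2$ to $s=0,\pm h/2$. Since $\phi(\pm\frac h2e+\frac t2\nu)\le\frac12\phi(t\nu)$, we find

$$\frac{\phi(t\nu/2)}{t/2}\le\frac{\phi(t\nu)}t-\frac{h^2}{2k}.$$

Iterating this inequality contradicts $\phi\ge0$. □

We return to the SFP, with $n,m\ge2$. Assume that:

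(A1) $U\subset\mathbb R^n$ and $V\subset\mathbb R^m$ are compact convex sets with at least two points, and each has $N_\alpha(1)<\infty$;

(A2) $c\in\mathcal F_\alpha(U)$ and $q\in\mathcal F_\alpha(V)$;

(A3) $C_\xi\subseteq U$, $Q_\xi\subseteq V$, and some $z\in C_\xi$ has $Az\in Q_\xi$.

By Theorem 2, there are penalties $\phi_U,\phi_V$ and $r>0$ such that $c+r\phi_U$ and $q+r\phi_V$ are convex. Let $s_c$ and $s_q$ be selections of their subdifferentials. Put

$$H_c(u)=\{x:c(u)+\langle s_c(u),x-u\rangle\le\xi\},$$

and define $H_q(v)$ in the same way. Starting from any $u_1$, iterate

$$e_k=Au_k-P_{H_q(Au_k)}(Au_k),\qquad v_k=u_k-\frac{\lambda_k\|e_k\|^2}{2\|A^*e_k\|^2}A^*e_k,\qquad u_{k+1}=P_{H_c(v_k)}(v_k), \tag{15}$$

with $v_k=u_k$ if $e_k=0$. For the penalties $\frac12d_U^2$ and $\frac12d_V^2$, this is the method of [6]. The proof below follows the Fejér argument of [4,6].

**Theorem 3.** *Assume (A1)–(A3) and $\inf_k\lambda_k(4-\lambda_k)>0$. Then (15) is well defined, and $\{u_k\}$ converges to a point $\tilde u\in C_\xi$ with $A\tilde u\in Q_\xi$.*

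**Proof.** Let $z$ be a solution. Since $\phi_U(z)=0$, the subgradient inequality gives

$$c(u)+\langle s_c(u),z-u\rangle\le c(z)-r\phi_U(u)\le\xi.$$

Thus $z\in H_c(u)$ for all $u$, and likewise $Az\in H_q(v)$ for all $v$. It follows that $\langle A^*e_k,u_k-z\rangle\ge\|e_k\|^2$, so $A^*e_k\ne0$ whenever $e_k\ne0$.

Put $\delta_k=\|e_k\|^2/\|A^*e_k\|$, with $\delta_k=0$ if $e_k=0$. Expanding $\|v_k-z\|^2$ and using the projection inequality, we get

$$\|u_{k+1}-z\|^2\le\|u_k-z\|^2-\tfrac14\lambda_k(4-\lambda_k)\delta_k^2-\|u_{k+1}-v_k\|^2. \tag{16}$$

Hence $\{u_k\}$ is bounded, $\delta_k\to0$, and $u_{k+1}-v_k\to0$. Also, $\|e_k\|\le\|A\|\delta_k$ and $\|v_k-u_k\|\le2\delta_k$. Subgradients of finite convex functions are bounded on bounded sets, so

$$q(Au_k)-\xi\le M\|e_k\|\to0,\qquad c(v_k)-\xi\le M\|u_{k+1}-v_k\|\to0.$$

Every cluster point $\tilde u$ is therefore a solution. Taking $z=\tilde u$ in (16) shows that $u_k\to\tilde u$. □

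**Remark 1.** Theorem 1 makes the hypothesis of [6] checkable. For example, the Cauchy loss $c(u)=\sum_i\log(1+u_i^2)$ is convex on the Euclidean unit ball $U$, and one may take $\sigma=1/4$ and $L=3$. It is therefore S-subdifferentiable with respect to $U$ with $r=13/4$, independently of the dimension. Moreover, $C_\xi\subseteq U$ for $\xi\le\log2$.

**Remark 2.** The negative results concern a whole class of functions. An individual nonconvex function may still satisfy (1) when $S$ is a polytope. Two questions remain open here:

1. Which unbounded sets admit an $\alpha$-universal penalty?
2. If a strictly convex compact set has a penalty that serves all $C_c^\infty$ functions in $\mathcal F_1(S)$, must $N_1(1)$ be finite?

## 4. Conclusions

For a closed convex set $S\subset\mathbb R^n$, $n\ge2$, other than a point or the whole space, S-subdifferentiability is automatic on $\mathcal F_\alpha(S)$ precisely when $\alpha=1$ and $S$ is strongly convex. In that case there is an explicit admissible constant. For compact $S$, the cap norm $N_\alpha$ decides whether any penalty can replace the squared distance, and it gives the optimal growth of that penalty. Under (A1)–(A3), the S-subgradient projection method converges with these penalties.
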